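# A Sharp Rank Threshold for Hamiltonian Learning under Calibration Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unknown preparation and measurement errors hide the couplings of an open quantum system behind a gauge freedom. Positivity of the Kossakowski matrix can remove this freedom, but only if that matrix has a kernel. We determine how large the kernel must be when the noise is otherwise random. For $n$ qubits with trusted single-qubit control, dimension $d=2^n$, and $d^2-1-k$ independent Gaussian jump operators, there is a sharp threshold at $k=\sqrt{2d}$. Our statements hold with probability tending to one as $n\to\infty$, for $k\le d^2/2$, a fixed calibration budget, and depolarizing reference errors. For complex jump operators, with Hamiltonian norm and coefficients bounded as in the standard random Lindbladian ensemble, no multiqubit coupling is identified below the threshold. Above it, the whole generator is identified with linear stability. For Hermitian jump operators and a reference without couplings, the generator is identified as soon as $k\ge n$. The same threshold then separates $N$-shot confidence intervals of length $N^{-1/4}$ from those of length $N^{-1/2}$, up to logarithms. Square-root stability is therefore typical of such noise over an exponentially wide range of ranks.

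## I. INTRODUCTION

A characterization experiment observes the dynamics of a quantum device only through imperfect state preparation and measurement (SPAM). When these errors are unknown, different generators can predict identical data. This gauge freedom is familiar from gate set tomography [1] and Pauli-noise learning [2], and it limits which couplings can be certified.

Complete positivity works against this freedom. It removes the nonunitary gauge transformations of extremal gate sets [3], and positivity or low rank can replace missing information in state tomography [4, 5]. For Lindbladians with trusted single-qubit control, Flammia, Sinha, and Tong showed that multiqubit couplings are generically unidentified, but become identified when enough diagonal Kossakowski coefficients vanish [6]. Xu, Liu, and Chen showed that Hamiltonian or nearly Hamiltonian dynamics also restricts the gauge [7].

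The closest work is that of Pan *et al.* [8]. They proved that at a *regular* boundary point, the uncertainty of a coupling is either linear in the data error or proportional to its square root. A linear system on the kernel of the Kossakowski matrix decides which. They verified regularity for designed models whose kernels are spanned by Pauli operators. These results leave the two extremes far apart: full-rank noise identifies no coupling generically, while the known positive examples lack most Pauli errors altogether. How large must the kernel be if nothing else about the noise is special, and which precision law is then typical?

Here we answer both questions for Gaussian random jump operators, the standard model of a generic open system [9, 10]. Every Pauli error rate is then positive, and the $2^n-1$ gauge parameters can be constrained only by a randomly oriented kernel of dimension $k\le d^2/2$. For complex noise and suitably bounded Hamiltonians, identification sets in at $k=\sqrt{2d}$, and the precision law above this threshold is linear (Theorem 1). Removing a fraction of order $d^{-3/2}$ of the jump operators thus fixes the entire generator. For real noise and no reference coupling, $k\ge n$ already suffices for identification, and the same threshold separates square-root from linear stability (Theorem 2).

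The constant $\sqrt2$ comes from the statistical dimension of the positive semidefinite cone [11, 12]. A related threshold governs ellipsoid fitting, where an approximate version [13] was recently followed by exact ones [14–16]. Those results concern independent constraints, whereas ours all come from one random matrix. We prove a Gaussian comparison for this setting (Sec. IV). It uses the min-max interpolation of Peccati and Turchi [17] and, as in Ref. [13], test matrices of small operator norm. A separate argument excludes distant gauge transformations.

## II. PHYSICAL MODEL AND INFERENCE PROBLEM

### A. Canonical dynamics and gauge freedom

Let $d=2^n$ and $m=d^2-1$. In the Pauli basis,

$$
\mathcal L(\rho)=-i[H,\rho]+\sum_{a,b\ne I}C_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big),\qquad H=\tfrac12\sum_{a\ne I}h_aP_a, \tag{1}
$$

with Kossakowski matrix $C\succeq0$ and transfer matrix $L_{RQ}=d^{-1}\operatorname{Tr}[P_R\mathcal L(P_Q)]$. A *coupling* is a coefficient $h_P$ with $P$ of weight at least two.

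We use the unrestricted class of Ref. [8]. Experiments consist of product preparations, trusted single-qubit unitaries, and product measurements. The unknown SPAM channels obey $\|\mathsf A-\mathrm{id}\|_\diamond+\|\mathsf B-\mathrm{id}\|_\diamond\le\varepsilon<1$. Competing models may have any physical generator, so neither the rank nor the reality of $C$ is assumed in the inference.

A *support function* is a real function of a Pauli label that depends only on its support. A *gauge direction* is a support function $w$ with $w_I=0$, and it acts by $S_wP_Q=e^{w_Q}P_Q$. Two models have the same exact data if and only if they are related by

$$(L,\mathsf A,\mathsf B)\mapsto(S_wLS_w^{-1},\,S_w\mathsf A,\,\mathsf BS_w^{-1}).$$

In that case $w$ lies in the *gauge box* $\max_Q|w_Q|\le-\log(1-\varepsilon)$ [8, Appendix A].

Both reference SPAM channels are $\rho\mapsto(1-\varepsilon/8)\rho+(\varepsilon/8)\operatorname{Tr}(\rho)I/d$. They have positive definite Choi matrices and obey the budget strictly, so they remain admissible under all small gauge transformations.

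### B. The precision criterion

For a reference generator $L_0$, expand the Kossakowski matrix of $S_wL_0S_w^{-1}$ as

$$\widetilde C(w)=C+C_1(w)+C_2(w)+O(|w|^3).$$

Let $\ell_P(w)$ be the first-order change of $h_P$. Let $\Pi$ project onto $\ker C$, and put $D(w)=\Pi C_1(w)\Pi$. With our SPAM channels, the reference is *regular* in the sense of Ref. [8] if:

- **(R1)** Every $w$ in the gauge box with $\widetilde C(w)\succeq0$ leaves $L_0$ unchanged.
- **(R2)** $D(w)\succeq0$ implies $D(w)=0$.
- **(R3)** If $D(w)=0$ and $w$ changes $L_0$, then $\sup_v\lambda_{\min}[D(v)+Q_2(w)]<0$ on $\ker C$. Here $Q_2=\Pi C_2\Pi-\Pi C_1C^+C_1\Pi$, and $C^+$ is the pseudoinverse.

Condition (R1) implies that the exact data identify the generator.

Let $\omega_P(\delta)$ be the largest change of $h_P$ among models whose observable generator $\bar{\mathsf B}L\bar{\mathsf B}^{-1}$ is entrywise within $\delta$ of the reference value. Here $\bar{\mathsf B}$ is the readout twirled by single-qubit Cliffords. Theorem 1 of Ref. [8] states that, at a regular reference and as $\delta\to0$,

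$$
\omega_P(\delta)=\begin{cases}\Theta(\sqrt\delta)&\text{if }D(w)=0\text{ and }\ell_P(w)\ne0\text{ for some }w,\\ \Theta(\delta)&\text{otherwise.}\end{cases} \tag{2}
$$

We also use Proposition 2 of that paper: the functional $\ell_P$ does not depend on $H$, and for every coupling it is a nonzero linear function of $\operatorname{Re}C$.

### C. Random references

Let $J$ be an $m\times(m-k)$ matrix of independent standard Gaussians, and set

$$
C=d^{-3}JJ^\dagger . \tag{3}
$$

The columns of $J$ are the Pauli coefficients of the jump operators, and $\dim\ker C=k$ almost surely. In the *complex case* the entries of $J$ are complex. In the *real case* they are real, so the jump operators are Hermitian and describe classical fluctuating fields.

For $k\le d^2/2$ the total jump rate $\operatorname{Tr}C$ is of order $d$. In these units, the Hamiltonian of the standard ensemble [9] has norm of order one and Gaussian coefficients of order $1/d$.

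## III. A THRESHOLD IN THE KERNEL DIMENSION

Fix $0<\varepsilon<1$, $0<\theta<1/2$, and $\kappa>0$. *With high probability* means with probability tending to one as $n\to\infty$, uniformly over the stated $k$ and $H$.

### A. Complex noise

**Theorem 1** (Identification threshold). *Draw $C$ from the complex ensemble. Let $H$ be the sum of arbitrary single-qubit fields and a fixed interaction $H_2$ with $\|H_2\|\le n^\kappa$ and coefficients $|h_P|\le n^\kappa/d$. With high probability:*

*(a) If $k\le(\sqrt2-\theta)\sqrt d$, the exact data identify no coupling.*

*(b) If $(\sqrt2+\theta)\sqrt d\le k\le d^2/2$, the reference is regular, the exact data identify the whole generator, and $\omega_P(\delta)=\Theta(\delta)$ for every $P\ne I$.*

The hypotheses include the Hamiltonians of Ref. [9] at any fixed relative strength. In part (b) every $C_{aa}$ is positive, so the sufficient conditions of Ref. [6] do not apply.

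*Remark 1.* The bound on individual coefficients is needed only to exclude distant gauge transformations. Without it, part (a) is unchanged, and part (b) holds for all sufficiently small $\varepsilon$, depending on the reference. This version covers local Hamiltonians with bounded couplings.

At a smaller kernel dimension, the negative statement needs neither the Gaussian ensemble nor any bound on $H$.

**Proposition 1** (Generic small kernels). *Let $n$ be sufficiently large in terms of $\theta$, and let $k\le(1-\theta)\sqrt d$. For every Hamiltonian and almost every complex $C\succeq0$ with $\dim\ker C=k$, the exact data identify no coupling.*

### B. Real noise

A reference with classical noise and no couplings is the null hypothesis of a crosstalk test. Here $\omega_P$ measures how large a coupling can go undetected.

**Theorem 2** (Precision threshold). *Draw $C$ from the real ensemble, and let $H$ consist of arbitrary single-qubit fields. With high probability, the reference is regular and the whole generator is identified in both of the following ranges.*

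*(a) If $n\le k\le(\sqrt2-\theta)\sqrt d$, then $\omega_P(\delta)=\Theta(\sqrt\delta)$ for every coupling.*

*(b) If $(\sqrt2+\theta)\sqrt d\le k\le d^2/2$, then $\omega_P(\delta)=\Theta(\delta)$ for every $P\ne I$.*

### C. Confidence intervals

Fix a confidence level above $1/2$ and a generator norm bound that the reference satisfies strictly. Consider intervals for a coupling that are valid over all models obeying this bound, allowing adaptive experiments.

**Corollary 1.** *On the events of Theorems 1 and 2, the best expected length at the reference behaves as follows when the number of shots $N$ grows at fixed $n$. Tildes suppress powers of $\log N$.*

| Reference | Part (a), below $\sqrt{2d}$ | Part (b), above $\sqrt{2d}$ |
|---|---|---|
| Complex noise (Theorem 1) | bounded away from zero | $\widetilde O(N^{-1/2})$ |
| Real noise (Theorem 2) | $\Omega(N^{-1/4})$ and $\widetilde O(N^{-1/4})$ | $\widetilde O(N^{-1/2})$ |

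## IV. ORIGIN OF THE THRESHOLD

To first order, a gauge direction is physical when $D(w)\succeq0$. For complex noise, $D$ maps about $d$ parameters into a space of dimension $k^2$. A uniformly random subspace of that space starts to meet the positive cone at dimension $k^2/2$ [12].

For real noise, $D(w)$ is purely imaginary and hence traceless, so positivity forces it to vanish. This gives $k(k-1)/2$ linear equations. Both counts place the threshold at $k^2/2=d$.

The range of $D$ is not uniformly random, however. It is obtained by compressing structured matrices to a single random subspace, and some of these matrices have a few large eigenvalues. The next proposition handles both features.

Let $\mathbb S_j$ be the Hermitian $j\times j$ matrices in the complex case, and the purely imaginary Hermitian ones in the real case. Let $\mathcal C$ be $\mathbb S_q$ or, in the complex case, its positive semidefinite cone. Put $\mathsf d_{\mathcal C}=\dim\mathbb S_q$ for the first choice and $\mathsf d_{\mathcal C}=q^2/2$ for the second. We write $\lesssim$ for inequalities up to constants and $\lessapprox$ for inequalities up to powers of $n$. The symbol $\gamma$ denotes small positive constants.

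**Proposition 2** (Random compressions). *Let $q\asymp\sqrt d$ and $g\asymp d$. Let $B_i',B_i''\in\mathbb S_m$, $i\le g$, be fixed traceless matrices, with the $B_i'$ orthonormal and orthogonal to every $B_j''$. Put $B_y'=\sum_iy_iB_i'$ and $\Sigma'=\sum_iB_i'^2$, and define $B_y''$ and $\Sigma''$ likewise. Assume*

$$
q\|\Sigma'\|\le d^{-\gamma},\qquad \operatorname{Tr}\Sigma''\le d^{1-\gamma},\qquad \|\Sigma''\|_F^2\lessapprox q,\qquad \|B_y''\|_F\lessapprox|y|. \tag{4}
$$

*Let $V$ be an $m\times q$ standard Gaussian matrix, complex or real according to the case. Set $\xi(y,Z)=\operatorname{Tr}[ZV^\dagger(B_y'+B_y'')V]$ for unit $y\in\mathbb R^g$ and $Z\in\mathcal C$ with $\|Z\|_F=1$. With high probability:*

*(i) If $g\le(1-\theta)\mathsf d_{\mathcal C}$, then $\min_y\max_Z\xi\gtrsim q$.*

*(ii) If $g\ge(1+\theta)\mathsf d_{\mathcal C}$ and all $B_i''$ vanish, then $\min_Z\max_y\xi\gtrsim q$.*

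Appendix A describes the gauge action, and Appendix B proves Proposition 2. Appendix C applies it to the random reference. Appendices D and E prove the results of Sec. III.

## V. DISCUSSION

For random noise, the regularity conditions of Ref. [8] hold with high probability in the ranges found here, and the kernel dimension selects the precision law. Complex noise passes from nonidentification to linear stability. Real noise without couplings has a square-root phase from $k=n$ almost to $\sqrt{2d}$.

The results have several limits. The noise is nonlocal, and the interaction in Theorem 1 is much weaker than the total jump rate. The constants in $\omega_P$ depend on the reference, and the ambiguity in Theorem 1(a) can be exponentially small in $n$. We do not treat the critical window, kernels larger than $d^2/2$, or real noise with $k<n$.

For product SPAM channels, the count in Sec. IV suggests a threshold at $\sqrt{2n}$. Proposition 2 does not cover that case, and it remains open.

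## Appendix A: The gauge action in Pauli coordinates

### 1. Standard inequalities

Implicit constants may depend on $\varepsilon,\theta,\kappa$. Single-qubit fields commute with every $S_w$, so we drop them. We use the following tools.

*Markov's inequality.* Suppose a random linear map on an $M$-dimensional Euclidean space satisfies $\mathbb E\|\mathsf e(\phi)\|^2\le t^2\|\phi\|^2$. Then its norm exceeds $\lambda t\sqrt M$ with probability at most $\lambda^{-2}$. We take $\lambda=n$ unless stated otherwise.

*Hanson–Wright inequality* [18]. A centered Gaussian quadratic form whose matrix has unit Frobenius norm exceeds $t\ge1$ in modulus with probability at most $2e^{-\gamma t}$. We combine this with constant-mesh nets, which control multilinear forms on unit balls of total dimension $M$ using $e^{O(M)}$ points.

*Maurey–Pisier inequality* [19]. For locally Lipschitz $\mathcal F$, convex $\Psi$, and independent standard Gaussians $V,V'$,

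$$\mathbb E\Psi\big(\mathcal F(V)-\mathbb E\mathcal F\big)\le\mathbb E\Psi\big(\tfrac\pi2\,\mathrm d\mathcal F_V(V')\big).$$

*Matrix concentration* [20]. We use the matrix Bernstein inequality. We also use $\mathbb E\|X\|^2\lesssim n\max\{\|\mathbb EXX^\dagger\|,\|\mathbb EX^\dagger X\|\}$ for a centered Gaussian matrix of size polynomial in $d$.

### 2. Multipliers

Write $a\oplus b$ for the phase-free product of labels and $\chi_a(b)=\pm1$ for their commutation sign. For functions of one or two labels, an overbar denotes the uniform average and $\|\cdot\|$ the root mean square.

A *multiplier* is a real function $\phi(R,Q)$ that vanishes for $R=Q$ and for $R=I$, and in the real case also for $Q=I$. A formula for a multiplier specifies only its remaining values. This loses nothing, because row $I$ of a generator vanishes, as does column $I$ for real noise.

Multipliers depending only on the two supports form a space of dimension at most $d^2$. The *additive* ones, $\alpha_R+\beta_Q$ with support functions $\alpha,\beta$, form a space of dimension at most $2d$.

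Let $\mathcal K_\phi(L)$ be the Kossakowski matrix of the entrywise product $\phi L$. Let $\mathcal A_\phi(X)=\mathcal K_\phi(L_X)$, where $L_X$ is the dissipator with Kossakowski matrix $X$. Then

$$
\widetilde C(w)=C+\mathcal K_{\phi_w}(L_0),\quad \phi_w=e^{w_R-w_Q}-1,\qquad C_1(w)=\mathcal K_{w_R-w_Q}(L_0). \tag{A1}
$$

A map has a unique expansion $\sum_{a,b}\eta_{ab}P_a\rho P_b$ over all labels. Its Kossakowski matrix is the block $a,b\ne I$, and $\|\eta\|_F=\|L\|_F/d$. Transposing $L$ conjugates $\eta$. In the real case $L_0$ is therefore symmetric, and the real and imaginary parts of $\mathcal K_\phi(L_0)$ come from the symmetric and antisymmetric parts of $\phi$.

Let $p=c\oplus c'$ and $R=Q\oplus p$. The dissipator of the matrix unit $E_{cc'}$ sends $P_Q$ to

$$\big[1-\tfrac12\chi_c(R)-\tfrac12\chi_{c'}(R)\big]P_cP_QP_{c'}.$$

If $a\oplus b=p$, then $P_cP_QP_{c'}=\omega\,\chi_{a\oplus c}(R)P_aP_QP_b$ with a phase $\omega$ independent of $Q$. This phase is $1$ for $c=a$ and $\chi_p(a)$ for $c=b$. Hence $\mathcal A_\phi(E_{cc'})_{ab}$ vanishes unless $a\oplus b=p$, and then equals $\omega t_{abc}$, where

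$$
t_{abc}=f_p(a\oplus c)-\tfrac12f_p(a)-\tfrac12f_p(b),\qquad f_p(e)=d^{-2}\sum_R\chi_e(R)\phi(R,R\oplus p). \tag{A2}
$$

Since $f_I=0$, the map $\mathcal A_\phi$ annihilates diagonal matrices and its values have zero diagonal.

Put $\rho_p=\sum_ef_p(e)^2=d^{-2}\sum_R\phi(R,R\oplus p)^2$, so that $\sum_p\rho_p=d^2\|\phi\|^2$. Because $\sum_ef_p(e)=\phi(I,p)=0$, summing over all labels gives

$$
\sum_ct_{abc}^2=\rho_p+\tfrac14d^2\big[f_p(a)+f_p(b)\big]^2,\qquad \sum_{a,c}t_{abc}^2\le2d^2\rho_p. \tag{A3}
$$

### 3. Averages over rotations

Write $X^\circ$ for the traceless part of $X$. Let $U$ be Haar distributed on $U(m)$ in the complex case and on $O(m)$ in the real case.

**Lemma 1.** *Let $X,Y$ be Hermitian, with $X$ real in the real case. The variable $\operatorname{Tr}[UYU^\dagger\mathcal A_\phi(UXU^\dagger)]$ has mean $\mu(\phi)\operatorname{Tr}(X^\circ Y^\circ)$, where $\mu$ is linear and*

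$$
\mu(\phi)=\bar\phi+O\big(d^{-2}\overline{|\phi|}\big). \tag{A4}
$$

*Its variance is $O(d^{-4}\|\phi\|^2\|X\|_F^2\|Y\|_F^2)$.*

*Proof.* We may take $X$ and $Y$ traceless. Regard $\mathcal A_\phi$ as a four-index tensor $\mathsf T_{ab,cc'}$. By Eq. (A3), $\|\mathsf T\|^2\le2d^4\|\phi\|^2$.

The contractions $a=b$ and $c=c'$ vanish. The other invariant contractions are diagonal matrices, with entries

$$
\tau_a=\sum_{p\ne I,a}\big[f_p(I)-\tfrac12f_p(a)-\tfrac12f_p(a\oplus p)\big]
$$

and, for the orthogonal group only,

$$
\tau_a'=\sum_{p\ne I,a}\chi_p(a)\big[f_p(p)-\tfrac12f_p(a)-\tfrac12f_p(a\oplus p)\big].
$$

The first terms of $\tau_a$ sum to a constant minus $f_a(I)$. Apply Parseval's identity to the first terms of $\tau'$ and Cauchy–Schwarz to all the others. The traceless part of every contraction then has norm $O(d^2\|\phi\|)$.

By Schur's lemma, the mean has the stated form, with $\mu$ the normalized trace of $\mathcal A_\phi$ on traceless Hermitian or traceless real symmetric matrices. Direct summation gives

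$$\sum_a\tau_a=md^2\bar\phi+\sum_pf_p(p).$$

In the real case, $\phi(p,I)=0$ also gives $\sum_a\tau_a'=d^2\bar\phi-\sum_pf_p(p)$. In the complex case $\mu=\sum_a\tau_a/(m^2-1)$, and in the real case $\mu=\sum_a(\tau_a+\tau_a')/(m^2+m-2)$. This proves Eq. (A4).

For the variance, decompose four-index tensors orthogonally as $\mathcal V_0\oplus\mathcal V_2\oplus\mathcal V_4$. Here $\mathcal V_0$ contains the invariants, $\mathcal V_2$ is spanned by products of an identity and a traceless matrix, and $\mathcal V_4$ is the kernel of all contractions. Each $\mathcal V_j$ is a sum of boundedly many irreducible representations of dimension $\asymp m^j$ [21].

On traceless matrices, inserting an identity and contracting the same pair of indices multiplies by $m$. Contracting any other pair has norm at most one. The squared norm of a $\mathcal V_2$ component is therefore $O(1/m)$ times the summed squared norms of the traceless contractions. This is $O(d^4\|\phi\|^2/m)$ for $\mathsf T$ and $O(\|X\|_F^2\|Y\|_F^2/m)$ for $Y\otimes X$. By Schur orthogonality, $\mathcal V_2$ and $\mathcal V_4$ each contribute $O(m^{-4}d^4\|\phi\|^2\|X\|_F^2\|Y\|_F^2)$. ∎

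## Appendix B: Proof of Proposition 2

Put $\nu=\|\Sigma'\|$, and let $E_j$ list all the $B_i'$ and $B_i''$. Since $\|\Sigma'\|_F^2\le g\nu\lesssim q$, we have $\|\sum_jE_j^2\|_F^2\lessapprox q$. Also, $E_z=\sum_jz_jE_j$ satisfies $\|E_z\|_F\lessapprox|z|$ for complex $z$.

*A product bound.* If Hermitian matrices $M_i$ satisfy $\|\sum_iM_i^2\|\le t$, then

$$
\mathbb E\sup_{|z|=1}\sum_i\|E_zM_iV\|_F^2\lessapprox qt. \tag{B1}
$$

Indeed, the supremum is the norm of the matrix with entries $\operatorname{Tr}[V^\dagger\mathcal M(E_jE_{j'})V]$, where $\mathcal M(X)=\sum_iM_iXM_i$. The mean of this matrix has norm $\lessapprox qt$. Cauchy–Schwarz gives $\|\mathcal M(X)\|_F\le t\|X\|_F$. Its entry variances therefore sum to at most

$$2qt^2\sum_{j,j'}\|E_jE_{j'}\|_F^2=2qt^2\Big\|\sum_jE_j^2\Big\|_F^2\lessapprox q^2t^2.$$

*Two uniform estimates.* Let $X=[B_1'V,\dots,B_g'V]$. Then $\mathbb EX^\dagger X=I$ and $\mathbb EXX^\dagger=q\Sigma'$, so $\mathbb E\|X\|^2\lessapprox1$. The Maurey–Pisier inequality bounds $\mathbb E\|X^\dagger X-I\|$ by a constant times $\mathbb E\|X^\dagger X'\|$, with $X'$ an independent copy.

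Given $X$, the Gaussian matrix $X^\dagger X'$ has two variance parameters. One is at most $q\nu\|X\|^2$. The other is $\sup_{|z|=1}\sum_i\|B_z'B_i'V\|_F^2$. Equation (B1) thus gives

$$
\mathbb E\|X^\dagger X-I\|\lessapprox\sqrt{q\nu}. \tag{B2}
$$

Next, for unit $y,z$ and $q\times q$ matrices with $\|M\|\le16/q$,

$$
\mathbb E\sup_{y,z,M}\big|\operatorname{Tr}(MV^\dagger B_y'B_z''V)\big|\lessapprox\sqrt{q\nu}. \tag{B3}
$$

This form is centered, by orthogonality. The Maurey–Pisier inequality replaces one factor $V$ by $V'$. Given $V$, the result is a Gaussian trilinear form on balls of total dimension $O(d)$. Its standard deviation is at most

$$O(q^{-1})\big(\|B_y'B_z''V\|_F+\|B_z''B_y'V\|_F\big).$$

Both norms have expected supremum $\lessapprox\sqrt{q\nu}$. For the first, use $\|B_y'\|^2\le\nu$ and Eq. (B1) with the single matrix $M_1=I$. For the second, use Eq. (B1) with $M_i=B_i'$. Nets and $\sqrt d\asymp q$ prove Eq. (B3).

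*Interpolation.* Split $\xi=\xi'+\xi''$ according to $B'$ and $B''$. In part (i), restrict $Z$ to $\|Z\|\le4/\sqrt q$, which can only lower the min-max. Let $\varrho=1$ in the complex case and $\varrho=2$ in the real case.

The centered quadratic form $\xi_1=\operatorname{Tr}(Z_1V^\dagger B_1V)$ obeys $\mathbb E[\xi_1h]=\frac12\mathbb E\langle\nabla\xi_1,\nabla h\rangle$. For two such forms,

$$
\Gamma(\xi_1,\xi_2):=\tfrac12\langle\nabla\xi_1,\nabla\xi_2\rangle=\varrho\operatorname{Re}\operatorname{Tr}(Z_1V^\dagger B_1B_2VZ_2).
$$

Let $\xi^{\rm G}(y,Z)=\sqrt\varrho\sum_iy_i\operatorname{Tr}(Z\mathsf G_i)$, where the $\mathsf G_i$ are independent standard Gaussians on $\mathbb S_q$. By Eqs. (B2) and (B3), both $\Gamma(\xi',\xi')-\operatorname{Cov}\xi^{\rm G}$ and $\Gamma(\xi',\xi'')$ have expected supremum $\lessapprox\sqrt{q\nu}$.

Replace the index sets by nets of mesh $d^{-10}$. These have $e^{O(nd)}$ points and change the min-max by $o(1)$ with high probability. Following Ref. [17], approximate $\min_i\max_jx_{ij}$ by

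$$
\mathcal F(x)=-\lambda^{-1}\log\sum_i\Big(\sum_je^{\lambda x_{ij}}\Big)^{-1},\qquad\lambda=n^2q.
$$

The error is $O(q/n)$, and differentiation gives $\sum|\partial\mathcal F|=1$ and $\sum|\partial^2\mathcal F|\le4\lambda$. For a fixed smooth step function $\psi$, the function $h=\psi(\mathcal F/q)$ therefore has $\sum|\partial^2h|\lesssim n^2$.

Along $\sqrt t\,\xi'+\sqrt{1-t}\,\xi^{\rm G}+\xi''$, integration by parts gives

$$
\frac{\mathrm d}{\mathrm dt}\mathbb Eh=\frac12\sum_{A,B}\mathbb E\,\partial_A\partial_Bh\,\Big[\Gamma(\xi_A',\xi_B')-\operatorname{Cov}(\xi^{\rm G}_A,\xi^{\rm G}_B)+t^{-1/2}\Gamma(\xi_A',\xi_B'')\Big],
$$

where $A,B$ run over pairs of net points. The integral is $\lessapprox\sqrt{q\nu}=o(1)$. It therefore suffices to prove the proposition for $\xi^{\rm G}+\xi''$.

*The Gaussian problem.* Condition on $V$. Gordon's inequality, in the form of Ref. [22, Theorem 3], bounds the lower tail of the min-max of $(\xi^{\rm G}+\xi'')/\sqrt\varrho$ by twice that of

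$$\langle\mathsf g,Z\rangle+\langle\mathsf h,y\rangle+\xi''(y,Z)/\sqrt\varrho.$$

Here $\mathsf g\in\mathbb S_q$ and $\mathsf h\in\mathbb R^g$ are independent standard Gaussians. With high probability, $|\mathsf h|=\sqrt g+o(q)$, and the projections of $\pm\mathsf g$ onto $\mathcal C$ have norm $\sqrt{\mathsf d_{\mathcal C}}+o(q)$.

For (i), let $Z_*$ be the normalized projection of $\mathsf g$. The standard bound on $\|\mathsf g\|$ gives $\|Z_*\|\le(2\sqrt2+o(1))/\sqrt q$, so $Z_*$ is allowed. It is independent of $V$, and hence

$$\mathbb E\sup_y\xi''(y,Z_*)^2=\varrho\operatorname{Tr}\Sigma''=o(q^2).$$

The value is thus at least $\sqrt{\mathsf d_{\mathcal C}}-\sqrt g-o(q)$.

For (ii), take $y=\mathsf h/|\mathsf h|$. The value is at least $\sqrt g-\sqrt{\mathsf d_{\mathcal C}}-o(q)$. ∎

## Appendix C: Reduction to an independent compression

### 1. Separating the kernel from the noise

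Put $q=\min\{k,\lceil2\sqrt d\rceil\}$ and $r=m-k+q$. Let $G$ and $V$ be independent standard Gaussian matrices of sizes $m\times r$ and $m\times q$. Set $W=d^{-3}GG^\dagger$. Let $\Pi$ project onto $\ker W+\operatorname{ran}V$, and define

$$
C=(I-\Pi)W(I-\Pi),\qquad\Delta=W-C.
$$

This $C$ has the law (3). It is rotation invariant, and its nonzero spectrum is that of $d^{-3}G^\dagger G$ compressed to a uniformly random subspace of dimension $r-q=m-k$.

We have $CV=0$, and $\operatorname{ran}V=\ker C$ when $q=k$. Since $\Pi$ enlarges $\ker W$ by $q$ dimensions,

$$\|\Delta\|_F\le2\sqrt q\,\|W\|,\qquad 0\le\operatorname{Tr}\Delta\le q\|W\|.$$

With high probability, $\|W\|\le5/d$ and $\operatorname{Tr}C\asymp d$. The law of $(V,W)$ is invariant under simultaneous rotations, so we may insert an independent Haar rotation and apply Lemma 1.

Let $\Pi_V$ project onto $\operatorname{ran}V$. Lemma 1 with $X=C$ and $Y=\Pi_V$ gives, on the event just described and for any $q\ge1$,

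$$
\operatorname{Tr}[\Pi_V\mathcal K_\phi(L_0)]=\frac{q\operatorname{Tr}C}{m}\big[-\mu(\phi)+\mathsf e(\phi)\big],\qquad \mathbb E\,\mathsf e(\phi)^2\lesssim\frac{\|\phi\|^2}{qd^2}, \tag{C1}
$$

when $H=0$. An interaction adds $\operatorname{Tr}(\Pi_VM)$, with $M$ fixed and traceless and $\|M\|_F\le d\|\phi\|\max_P|h_P|\lessapprox\|\phi\|$. This term has second moment at most $q\|M\|_F^2/(m^2-1)$. So Eq. (C1) persists with $\lessapprox$.

For the rest of this appendix, assume $q\asymp\sqrt d$. Let $L_1$ have Hamiltonian $H$ and Kossakowski matrix $W$. Put $B_\phi=\mathcal K_\phi(L_1)$, which is independent of $V$. Apply Lemma 1 with $X=\Delta$ and $Y=VZV^\dagger$, and sum over an orthonormal basis of Hermitian $Z$. This gives

$$
V^\dagger\mathcal K_\phi(L_0)V=V^\dagger B_\phi V-\mu(\phi)\,\Xi-\mathcal E(\phi),\qquad\mathbb E\|\mathcal E(\phi)\|_F^2\lesssim q^3d^{-2}\|\phi\|^2, \tag{C2}
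$$

where $\Xi=V^\dagger WV-(\operatorname{Tr}\Delta/m)V^\dagger V$.

Given $W$, the matrix $V^\dagger WV$ has mean $(\operatorname{Tr}W)I$ and Frobenius fluctuation $O(q)$. Hence $0\prec\Xi\preceq3dI$ with high probability. Markov's inequality gives

$$
\|\mathcal E(\phi)\|_F\lessapprox\begin{cases}d^{1/4}\|\phi\|&\text{for additive }\phi,\\ d^{3/4}\|\phi\|&\text{for all }\phi\text{ depending only on supports.}\end{cases} \tag{C3}
$$

For $\phi=w_R-w_Q$, only the omitted row $I$ contributes to $\bar\phi$, so $|\mu(\phi)|\lesssim\|\phi\|/d$. Consequently,

$$
\|V^\dagger C_1(w)V-V^\dagger B_\phi V\|_F\lessapprox d^{1/4}\|\phi\|. \tag{C4}
$$

### 2. The gauge directions satisfy Proposition 2

Call a support, or a label with that support, *low* if it has at most $n/3$ qubits, and *high* otherwise. There are at most $2^{n/3}(3/2)^n\le d^{0.92}$ low supports and $m_0\le d^{1.45}$ low labels. Let $\Pi_{\rm hi}$ project onto the high labels, and set

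$$B_\phi'=\Pi_{\rm hi}B_\phi\Pi_{\rm hi},\qquad B_\phi''=B_\phi-B_\phi'.$$

The functions $\psi_s(R)=3^{-|s|/2}\sum_{\operatorname{supp}e=s}\chi_e(R)$ form an orthonormal basis of the support functions. Define

$$
\Phi=\begin{cases}\{\alpha_R+\beta_Q:\ \alpha_I=0,\ \bar\beta=0,\ \alpha=-\beta\text{ on high labels}\}&\text{(complex)},\\ \{\alpha_R+\beta_Q:\ \alpha_I=0,\ \bar\beta=0,\ \alpha=-\beta\}&\text{(real)}.\end{cases}
$$

Each space contains every multiplier $w_R-w_Q$. The extra low directions in the complex case will absorb nonlinear terms. Expanding the square shows that $\|\phi\|^2\asymp\|\alpha\|^2+\|\beta\|^2$ on $\Phi$.

Let $\Phi_0\subset\Phi$ consist of the multipliers $w_R-w_Q$ with $w_I=0$ and $w\in\operatorname{span}\{\psi_s:s\text{ high}\}$. Both $\Phi$ and $\Phi_0$ have dimension $d+O(d^{0.92})$.

**Lemma 2.** *With high probability over $W$:*

*(a) $\|B_\phi\|_F\lessapprox\|\phi\|$ for every multiplier.*

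*(b) $\|B_\phi'\|_F\ge\|\phi\|/3$ on $\Phi$.*

*(c) In suitable bases, the hypotheses (4) hold for the pair $(B_\phi',B_\phi'')$ on $\Phi$, and for the pair $(B_\phi,0)$ on every subspace of $\Phi_0$.*

*Proof of (a).* An off-diagonal entry of $L_W$ combines at most $d^2$ off-diagonal entries of $W$, with coefficients of modulus at most two. It is therefore a centered quadratic form in $G$ with Frobenius norm $O(1/d)$. The Hanson–Wright inequality and the bound on $h_P$ give $\max_{R\ne Q}|(L_1)_{RQ}|\lessapprox1/d$. Now use $\|B_\phi\|_F\le\|\phi L_1\|_F/d$.

*Proof of (b).* The off-diagonal entries of $W$ have variance $r/d^6$, and distinct unordered pairs are uncorrelated. The Hamiltonian only increases second moments.

In the complex case, the excluded values $c=I,p$ contribute at most $2\rho_p$ to the sum over $a$ in Eq. (A3). For each $p$, at least $d^2-2m_0$ choices of $a$ make both $a$ and $b$ high. Thus

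$$
\mathbb E\|B_\phi'\|_F^2\ge rd^{-6}(d^2-2m_0-2)\sum_p\rho_p\ge(\tfrac12-o(1))\|\phi\|^2. \tag{C5}
$$

In the real case, let $f_p^\pm$ and $\rho_p^\pm$ be defined using only the terms with $\chi_p(R)=\pm1$. Symmetrizing $E_{cc'}$ multiplies its dissipator by $1+\chi_p(c)\chi_p(R)$. The coefficient of $W_{cc'}$ is therefore $2\omega t_{abc}$, with $f_p$ replaced by $f_p^{\pm}$ and $\pm=\chi_p(c)$. Since $\phi$ is antisymmetric, $f_p^\pm$ is supported on labels anticommuting with $p$.

Keep only the $c$ with $\chi_p(c)=-\chi_p(a)$. There are two cases.

- If $\chi_p(a)=1$, then $t_{abc}=f_p^-(a\oplus c)$, and the squares sum to $\rho_p^-$.
- If $\chi_p(a)=-1$, then $t_{abc}=f_p^+(a\oplus c)-f_p^+(a)$. This vanishes for $c=I,p$, and the squares sum to at least $\rho_p^+$ because $\sum_ef_p^+(e)=0$.

Each case occurs for at least $d^2/2-2m_0$ high pairs. Summing $4t_{abc}^2$ over unordered pairs $\{c,c'\}$ again gives the final bound in Eq. (C5).

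For unit $\phi\in\Phi$ we have $\rho_p\lesssim1$. The map $\mathcal A_\phi$ is block diagonal in $p$, so Eq. (A3) bounds its operator norm by $O(d)$. The gradient of $\|B_\phi'\|_F$ with respect to $G$ is then $O(\|G\|/d^2)$.

By the Maurey–Pisier inequality, the $L^j$ fluctuation of $\|B_\phi'\|_F$ is $O(\sqrt j/d)$ for $j\le d^2$. With Eq. (C5), this gives $\Pr(\|B_\phi'\|_F<1/2)\le e^{-\gamma d^2}$. A net of mesh $1/d$ has $e^{O(nd)}$ points, and part (a) extends the bound from the net to all of $\Phi$.

*Proof of (c).* Identify vectors indexed by labels with operators, using the normalized Hilbert–Schmidt product. Let $G_j$ be the operator given by column $j$ of $G$.

The off-diagonal part of $L_1$ has coefficient matrix $W'+|F\rangle\langle I|+|I\rangle\langle F|$. Here $W'$ is the off-diagonal part of $W$, and $F$ is the traceless part of $-iH-\frac12d^{-3}\sum_jG_j^\dagger G_j$.

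Multiplying row $R$ by $\chi_e(R)$ composes the map with conjugation by $P_e$. Thus $B_{\psi_s(R)}$ is the nonidentity block of $M_s+T_s$, where

$$
M_s=\frac{3^{-|s|/2}}{d^3}\operatorname{offdiag}\sum_jX_{js},\qquad X_{js}=\sum_{\operatorname{supp}e=s}|P_eG_j\rangle\langle P_eG_j|,
$$

$$
T_s=3^{-|s|/2}\big(r_F\Pi_s+\Pi_sr_F^\dagger\big).
$$

Here $\Pi_s$ projects onto labels of support $s$, and $r_F$ is right multiplication by $F$. The column multipliers $\psi_s(Q)$ have the same form with left and right exchanged.

Parseval's identity gives $0\preceq X_{js}\preceq\|G_j\|^2I$. The mean of $X_{js}$ is diagonal and at most $3^{|s|}I$. Moreover, $\|G_j\|\le3d$ outside an event of probability $e^{-\gamma d}$, and truncating there changes the means negligibly. The matrix Bernstein inequality gives, simultaneously for all $s$,

$$\|M_s\|\lessapprox1/d,\qquad\|F\|\lessapprox1.$$

Since $T_s^2\preceq2\cdot3^{-|s|}(r_F\Pi_sr_F^\dagger+\|F\|^2\Pi_s)$,

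$$
\Big\|\sum_sM_s^2\Big\|\lessapprox\frac1d,\qquad\Big\|\sum_{s\text{ high}}T_s^2\Big\|\lessapprox3^{-n/3},\qquad\Big\|\sum_sT_s^2\Big\|_F^2\lessapprox\sum_s3^{-|s|}=\Big(\frac43\Big)^n. \tag{C6}
$$

Choose a basis $\phi_i$ of $\Phi$ that makes the $B_{\phi_i}'$ orthonormal. By (b), its coefficient matrix in the family $\{\psi_s(R),\psi_s(Q)\}$ has bounded norm. Now, if $B_i=\sum_jA_{ij}E_j$ with $A$ real and $E_j$ Hermitian, then $\sum_iB_i^2\preceq\|A\|^2\sum_jE_j^2$. Also $\Pi_{\rm hi}T_s\Pi_{\rm hi}=0$ for low $s$. Equation (C6) therefore gives

$$q\|\Sigma'\|\lessapprox\sqrt d\,3^{-n/3}\le d^{-0.02},\qquad\|\Sigma\|_F^2\lessapprox(4/3)^n,$$

where $\Sigma=\sum_iB_{\phi_i}^2$.

We have $\Sigma'\preceq\Pi_{\rm hi}\Sigma\Pi_{\rm hi}$ and $\Sigma''\preceq2\Sigma+2\Sigma'$. Since $4/3<\sqrt2$, it follows that $\|\Sigma''\|_F^2\lessapprox q$. Furthermore,

$$\operatorname{Tr}\Sigma''\le2\operatorname{Tr}[(I-\Pi_{\rm hi})\Sigma]\le2\sqrt{m_0}\,\|\Sigma\|_F\lessapprox d^{0.94}.$$

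The last condition in Eq. (4) follows from (a) and (b). Orthogonality holds because $B'$ and $B''$ occupy different blocks, and both have zero diagonal.

On $\Phi_0$ only high $s$ occur, so the bound on $q\|\Sigma'\|$ holds without compressing to $\Pi_{\rm hi}$. ∎

Proposition 2 now gives two statements, each with high probability. If $\mathsf d_{\mathcal C}\ge(1+\gamma)d$, then

$$
\text{every }\phi\in\Phi\text{ has a unit }Z\in\mathcal C\text{ with }\ -\operatorname{Tr}(ZV^\dagger B_\phi V)\gtrsim q\|\phi\|. \tag{C7}
$$

If $\mathsf d_{\mathcal C}\le(1-\gamma)d$, then

$$
\text{every unit }Z\in\mathcal C\text{ has a }\phi\in\Phi_0\text{ with }\|\phi\|\le3\text{ and }\operatorname{Tr}(ZV^\dagger B_\phi V)\gtrsim q. \tag{C8}
$$

In Eq. (C8), we may replace $\Phi_0$ by a hyperplane in it that depends only on $W$. By Eq. (C4), for multipliers $w_R-w_Q$ both statements also hold with $C_1(w)$ in place of $B_\phi$.

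### 3. Passing to smaller kernels

**Lemma 3.** *Fix $H$. Suppose $D$ is onto $\mathbb S_{k_0}$ for one $C$ with kernel dimension $k_0$. Then, for each $k\le k_0$, it is onto $\mathbb S_k$ for almost every $C$ with kernel dimension $k$. The same holds for the map $(D,\ell_P)$ into $\mathbb S_k\oplus\mathbb R$.*

*Proof.* Add to $C$ a small multiple of a projector of rank $k_0-k$ inside its kernel, real in the real case. Surjectivity persists by continuity. The positive semidefinite matrices of a given rank form a connected real-analytic manifold. On it, surjectivity fails exactly on the zero set of an analytic Gram determinant. That determinant is not identically zero. ∎

## Appendix D: Complex noise

*A positive direction prevents identification.* Suppose $D(w)\succ0$ on $\ker C$. The Schur complement of $\widetilde C(tw)$ on the kernel is $tD(w)+O(t^2)$, so $\widetilde C(tw)\succ0$ for small $t>0$. An open set of gauge transformations then gives admissible models with the same exact data. The same is trivially true when $k=0$.

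For almost every $C$ we have $\ell_P\not\equiv0$ for every coupling. The transformed $h_P$ is then a nonconstant analytic function, so it is nonconstant on that open set. No coupling is identified.

*Proof of Proposition 1.* Take $H=0$, $k_0=\lfloor(1-\theta)\sqrt d\rfloor$, and $\mathcal C=\mathbb S_{k_0}$. By Eq. (C8), no nonzero matrix is orthogonal to the range of $D$. So $D$ is onto for some $C$.

For a given $H$, the map $D$ at $(H,tC)$ is onto for large $t$, by linearity and continuity. Lemma 3 and the preceding paragraph finish the proof. ∎

*Proof of Theorem 1(a).* Proposition 1 covers $k\le0.9\sqrt d$. For larger $k$ in the stated range, apply Eq. (C8) to the positive semidefinite cone. No nonzero positive semidefinite matrix is orthogonal to the range of $D$. By convex separation, that range contains a positive definite matrix. ∎

*Proof of Theorem 1(b).* Let $\mathcal C$ be the positive semidefinite cone, so that Eq. (C7) applies. It shows that $D(w)\succeq0$ only for $w=0$. This gives (R2), makes (R3) vacuous, and selects the linear branch of Eq. (2). It remains to prove (R1).

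Let $w\ne0$ lie in the gauge box, and suppose $\widetilde C(w)\succeq0$. Let $u$ be the multiple of $e^w$ for which $\beta=1/u-1$ has mean zero. Put $\alpha=u-1$ and $\sigma=\|\beta\|>0$. Then $u\asymp1$, $\|\alpha\|\asymp\sigma$, and

$$
\phi_w=\alpha_R+\beta_Q+\alpha_R\beta_Q,\qquad\alpha+\beta=u\beta^2.
$$

Therefore $\bar\phi_w=\overline{u\beta^2}-\alpha_I/d^2$. Since $|\alpha_I|\le d\|\alpha\|$, Eq. (A4) gives

$$
\mu(\phi_w)\ge\gamma\sigma^2-O(\sigma/d). \tag{D1}
$$

*Localization.* Apply Markov's inequality in Eq. (C1), separately to additive multipliers and to all multipliers depending only on supports. Uniformly in $w$,

$$|\mathsf e(\phi_w)|\lessapprox\frac{\sigma}{\sqrt{qd}}+\frac{\sigma^2}{\sqrt q}.$$

Positivity requires $\operatorname{Tr}[\Pi_V\widetilde C(w)]\ge0$, that is, $\mu(\phi_w)\le\mathsf e(\phi_w)$. With Eq. (D1), this gives

$$
\sigma\lessapprox d^{-3/4}. \tag{D2}
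$$

*Nonlinear terms.* Let $\zeta$ equal $u\beta^2$ on high labels and zero on low labels. Split

$$\phi_w=\phi'+\zeta_R+\alpha_R\beta_Q,\qquad\phi'=(\alpha-\zeta)_R+\beta_Q.$$

Then $\phi'\in\Phi$ and $\|\phi'\|\gtrsim\sigma$. By Eq. (C7), there is a unit $Z\succeq0$ with $\operatorname{Tr}(ZV^\dagger B_{\phi'}V)\le-\gamma q\sigma$.

Let $1_s$ be the indicator of support $s$, with mean $\pi_s=3^{|s|}/d^2$. Lemma 2(a) and the Hanson–Wright inequality give $\|V^\dagger B_{1_s(R)}V\|_F\lessapprox q\sqrt{\pi_s}$ for all $s$. Hence

$$
\|V^\dagger B_{\zeta_R}V\|_F\lessapprox q\sum_{s\text{ high}}\zeta_s\sqrt{\pi_s}\lesssim qd\,3^{-n/6}\sigma^2\lessapprox qd^{-0.01}\sigma.
$$

The form $\operatorname{Tr}(ZV^\dagger B_{\alpha_R\beta_Q}V)$ is trilinear in $(Z,\alpha,\beta)$ on spaces of total dimension $O(d)$. The same two tools, with nets, give

$$\|V^\dagger B_{\alpha_R\beta_Q}V\|_F\lessapprox d\sigma^2\lessapprox d^{1/4}\sigma.$$

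The remaining terms of Eq. (C2) are also small. Equations (C3) and (D2) give $\|\mathcal E(\phi_w)\|_F\lessapprox d^{1/4}\sigma$. Since $0\le\operatorname{Tr}(Z\Xi)\le3d\sqrt q$, Eq. (D1) gives $-\mu(\phi_w)\operatorname{Tr}(Z\Xi)\le O(\sqrt q\,\sigma)$. Altogether,

$$
0\le\operatorname{Tr}[ZV^\dagger\widetilde C(w)V]\le-\gamma q\sigma+o(q\sigma)<0.
$$

This contradiction proves (R1). ∎

*Proof of Remark 1.* The rows and columns of the Hamiltonian transfer matrix have norm at most $2\|H\|$. On $\Phi$, Lemma 2(a) therefore needs only the norm bound, and so do Eqs. (C7) and (C8).

Suppose $\widetilde C(w_j)\succeq0$ along a nonzero sequence $w_j\to0$. A limit point of $w_j/|w_j|$ then satisfies $D(w)\succeq0$, which Eq. (C7) excludes. Hence (R1) holds for a sufficiently small gauge box. ∎

## Appendix E: Real noise and confidence intervals

*Regularity.* Here $D(w)$ is purely imaginary and Hermitian, hence traceless, so (R2) holds.

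Since $\Pi_V$ is real, $\operatorname{Tr}[\Pi_V\widetilde C(w)]$ involves only the symmetric multiplier $\phi=\cosh(w_R-w_Q)-1\ge0$. On nonidentity labels, let $u$ be the multiple of $e^w$ for which $\beta=1/u-1$ has mean zero, and set $u_I=1$. With $\alpha=u-1$ and $\zeta=u\beta^2$,

$$
\phi=\tfrac12\big(\zeta_R+\zeta_Q+\alpha_R\beta_Q+\beta_R\alpha_Q\big),\qquad\mu(\phi)=(1+o(1))\,\bar\zeta.
$$

In the gauge box, $\|\alpha\|\|\beta\|\asymp\bar\zeta$. Markov's inequality with $\lambda=q^{1/4}$ in Eq. (C1) bounds the contribution of the product terms to $\mathsf e(\phi)$ by $O(q^{-1/4}\bar\zeta)$.

For the other terms, Eq. (C1) gives

$$\mathbb E\big[\mathsf e(1_s(R))/\pi_s\big]^2\lesssim\frac1{q\,3^{|s|}},$$

and likewise for columns. These variables are polynomials of degree four in the inserted rotation. Because $m$ is odd and the polynomials are even, we may take that rotation in $SO(m)$.

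The group $SO(m)$ has logarithmic Sobolev constant $O(1/m)$, and its Laplacian has eigenvalues $O(m)$ on such polynomials. Hypercontractivity [23] therefore bounds their $L^j$ norms by $j^K$ times their $L^2$ norms, for a constant $K$. Take $j=2\lceil\log_3n\rceil$. Since $q\ge n$,

$$
\Pr\Big(\max_s\frac{|\mathsf e(1_s(R))|}{\pi_s}>q^{-1/4}\Big)\le\big[O(j^Kq^{-1/4})\big]^j\,(1+3^{-j/2})^n=o(1).
$$

Thus $|\mathsf e(\phi)|=o(\bar\zeta)$ uniformly in the gauge box, and

$$
\operatorname{Tr}[\Pi_V\widetilde C(w)]\le-\gamma\,(q/d)\,\bar\zeta. \tag{E1}
$$

We have $\bar\zeta>0$ unless $w$ is constant on nonidentity labels. Such a $w$ leaves the unital generator $L_0$ unchanged. This proves (R1).

When $q=k$, expanding Eq. (E1) at zero gives $\operatorname{Tr}[\Pi C_2(w)]<0$ for every $w$ that is not constant on nonidentity labels. Since $\operatorname{Tr}D(v)=0$ and $Q_2\preceq\Pi C_2\Pi$, condition (R3) follows.

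*Proof of Theorem 2(b).* Apply Eq. (C7) with $\mathcal C=\mathbb S_q$. It shows that $D(w)=0$ only when $w$ is constant on nonidentity labels. Condition (R3) is therefore vacuous, and Eq. (2) gives the linear law. ∎

*Proof of Theorem 2(a).* Here $q=k$, so the reference is regular. It suffices to show that $(D,\ell_P)$ is almost surely onto for each coupling. By Lemma 3, we need only positive probability at $k=q=\lfloor(\sqrt2-\theta)\sqrt d\rfloor$.

Let $\lambda_X\in\Phi$ represent the functional $\ell_P$ at Kossakowski matrix $X$. The map $X\mapsto\lambda_X$ is linear and nonzero, and it annihilates the identity. By Schur's lemma,

$$\mathbb E\|\lambda_X\|^2=\Lambda_P\,\mathbb E\|X^\circ\|_F^2$$

for rotation-invariant $X$, with a constant $\Lambda_P>0$.

We have $\mathbb E\|W^\circ\|_F^2\asymp1$ and $\mathbb E\|\Delta\|_F^2\lesssim q/d^2$. Also, $\|\lambda_W\|^2$ is a Gaussian polynomial of degree four. The Paley–Zygmund and Markov inequalities give, with probability bounded below uniformly in $P$,

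$$\lambda_C\ne0,\qquad\|\lambda_\Delta\|\lessapprox(\sqrt q/d)\,\|\lambda_C\|.$$

Suppose $(D,\ell_P)$ is not onto. Then there are a unit $Z\in\mathbb S_q$ and a real $t$ with

$$
\operatorname{Tr}[ZV^{\mathsf T}C_1(w)V]=t\langle\lambda_C,\phi\rangle\qquad\text{for all }\phi=w_R-w_Q.
$$

By Lemma 2(a), Markov's inequality, and Eq. (C4), the left side is a functional of norm $\lessapprox q\sqrt d$. Hence $|t|\|\lambda_C\|\lessapprox d$.

Now apply Eq. (C8) on $\Phi_0\cap\lambda_W^\perp$, where $\langle\lambda_C,\phi\rangle=-\langle\lambda_\Delta,\phi\rangle$. It gives

$$q\lesssim|t|\,\|\lambda_\Delta\|\lessapprox\sqrt q,$$

which is impossible for large $n$. So some $w$ has $D(w)=0$ and $\ell_P(w)\ne0$, and Eq. (2) gives the square-root law. ∎

*Proof of Corollary 1.* Under the norm bound, Corollary 3 of Ref. [8] gives expected length $\widetilde O(N^{-1/2})$ on the linear branch and $\widetilde O(N^{-1/4})$ on the square-root branch. In Theorem 1(a), two admissible models have identical data and different couplings. A valid interval contains both values with probability bounded away from zero.

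Corollary 1 of Ref. [8] gives the lower bound $\Omega(N^{-1/4})$ on the square-root branch under three conditions. The reference must be unital, outcome probabilities must be bounded below, and controlled evolutions must contract traceless operators at a common positive rate. Real noise is unital, and the depolarizing readout bounds the probabilities below.

For Hermitian jump operators $J_j$,

$$-\operatorname{Re}\langle X,\mathcal L(X)\rangle=\tfrac12\sum_j\|[J_j,X]\|_2^2.$$

The commutant of a nonscalar matrix has dimension at most $d^2-2d+2$. In Theorem 2(a) this is smaller than the number $m-k$ of linearly independent jump operators. The form is therefore positive definite on traceless operators. Unitary controls preserve the Hilbert–Schmidt norm, so the required contraction holds. ∎
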